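# Context Tree Selection: Chi-Square Calibration Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garivier and Leonardi bounded, with no mixing hypothesis, the probability that the algorithm Context or penalized maximum likelihood over-estimates a context tree. We ask whether the actual value of this probability, which asymptotic theory predicts from the chi-square law, can also be certified without mixing. For candidate trees of fixed height, and any stationary process whose transition probabilities are bounded below, we prove that the errors of the chi-square approximation are square-summable along dyadic sample sizes, uniformly in the process. This is sharp: every square-summable sequence is eventually exceeded by the errors of some ergodic binary process. For thresholds $c\log\log n$, the relative error vanishes in logarithmic mean for all such processes if $c<1$, but not if $c>1$. The proofs rest on a Berry–Esseen theorem for self-normalized stationary martingales that assumes no rate of convergence for the quadratic variation.

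*Keywords:* algorithm Context, penalized maximum likelihood, over-estimation, self-normalized martingales, Berry–Esseen bounds, square functions

## 1. Introduction

A context tree, in the sense of Rissanen [20], records for each past of a symbolic process how many symbols are needed to determine the law of the next one. Two estimators are in common use: the algorithm Context, which prunes a large tree by likelihood-ratio tests [20, 5], and penalized maximum likelihood (PML) [6].

Garivier and Leonardi [12] proved that the PML tree is contained in the Context tree when penalty and threshold agree. They also bounded the probability of over-estimation, however slowly the process forgets its past. For alphabet $A$, fixed height, sample size $n$ and threshold $\delta$, their bound is of order $\delta\log(n)\,e^{-\delta/|A|^2}$. It comes from a self-normalized martingale inequality, refined in [11], in which the factor $\log n$ pays for the randomness of the number of visits to a context.

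In practice the threshold is often read from a chi-square table [17]. For each fixed ergodic process this is justified in the limit by the martingale central limit theorem, as for Markov chains [2]. This suggests a question: *if no mixing is needed to bound the probability of over-estimation, is any needed to compute it?*

Existing theory suggests that it is. The Berry–Esseen bounds for martingales [15, 3, 13, 18] and their self-normalized versions [9, 8] involve the distance between the quadratic variation and a deterministic number. Stationarity gives no uniform control of that distance. Indeed, El Machkouri and Volný [7] showed that the central limit theorem can be arbitrarily slow for bounded stationary martingale differences.

We show that stationarity nevertheless imposes a uniform quantitative law. If the transition probabilities are bounded below, the error of the chi-square approximation exceeds $\varepsilon$ in at most $C/\varepsilon^2$ octaves $2^j\le n<2^{j+1}$. The process decides where these octaves lie, but it cannot increase their number. More precisely, the errors are square-summable over octaves, and no stronger upper bound holds. For growing thresholds, we find that universal relative accuracy is lost at $\log\log n$. To our knowledge these results are new even for one-dimensional martingales.

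The main idea is to run Lindeberg's method with the *current* empirical variance in place of its limit. The error then depends only on how much that variance changes between comparable scales. These changes are controlled by the spectral argument behind the square-function inequalities of ergodic theory [16]. The closest results in form are the convergent series of Berry–Esseen errors for independent variables [10]. We also borrow the recursive use of the error to obtain anti-concentration, as in [3], and the dyadic estimate underlying Young's integral [22].

Section 2 gives the definitions and results, Section 3 the proofs, and Section 4 a short discussion. Appendix A proves the martingale theorem, and Appendix B treats fluctuations of stationary averages.

## 2. Notations and results

Let $A$ be a finite alphabet with $|A|\ge2$, and let $\{X_t:t\in\mathbb Z\}$ be a stationary process on $A$, not necessarily ergodic. Write $p(w)$ for the probability of a word $w$, and $p(a|w)=p(wa)/p(w)$.

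A word $w$ with $p(w)>0$ is a *context* if $\mathbb P(X_0=\cdot\,|X_{-\infty}^{-1})=p(\cdot|w)$ almost surely on $\{X_{-|w|}^{-1}=w\}$, and no proper suffix of $w$ has this property. Some pasts may have no finite context. The process is *$\kappa$-non-null*, for $\kappa>0$, if $\mathbb P(X_0=a|X_{-\infty}^{-1})\ge\kappa$ almost surely for all $a$.

Fix a height $d\ge1$ and observe $X_{1-d}^n$. For $|w|\le d$ put
$$N_n(w,a)=\sum_{t=1}^n\mathbf 1\{X_{t-|w|}^{t}=wa\},\qquad N_n(w)=\sum_aN_n(w,a),\qquad \hat p_n(a|w)=\frac{N_n(w,a)}{N_n(w)}.$$

Among the words of positive probability that have a context as a (not necessarily proper) suffix, let $\mathcal W$ be those of length less than $d$, assumed to exist. Let $\mathcal S$ be the set of words of length $d$ and positive probability that have a suffix in $\mathcal W$. For $w\in\mathcal W$ set
$$\nu(w)=\big(\#\{b:p(bw)>0\}-1\big)\big(\#\{a:p(a|w)>0\}-1\big).$$
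Let $\chi=(\chi_w)_{w\in\mathcal W}$ be independent chi-square variables with $\nu(w)$ degrees of freedom. An estimated tree *over-estimates* if some context is one of its internal nodes.

### 2.1. The algorithm Context

With $D$ the Kullback–Leibler divergence, let
$$\Delta_n(w)=\sum_{b:\,N_n(bw)>0}N_n(bw)\,D\big(\hat p_n(\cdot|bw);\hat p_n(\cdot|w)\big).$$
For a threshold $\delta>0$, the internal nodes of the Context tree are the suffixes of the words $w$ with $|w|<d$ and $\Delta_n(w)\ge\delta$. The over-estimation event and its *nominal level* are therefore
$$O_n^C(\delta)=\Big\{\max_{w\in\mathcal W}\Delta_n(w)\ge\delta\Big\},\qquad \alpha(\delta)=\mathbb P\Big(\max_{w\in\mathcal W}\chi_w\ge2\delta\Big).$$

### 2.2. The penalized maximum likelihood criterion

The PML tree maximizes the log-likelihood minus $\delta$ times the number of leaves, among trees of height at most $d$ whose nodes occur in the sample. Splitting $w$ into its $k$ observed children raises this criterion by $\Delta_n(w)-(k-1)\delta$.

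Call $w$ *profitable* if these gains have a positive sum over the internal nodes of some subtree rooted at $w$. A node is internal in the PML tree exactly when it and all its suffixes are profitable [6]. We write $O_n^{PML}(\delta)$ for the over-estimation event. By [12], $O_n^{PML}(\delta)\subset O_n^C(\delta)$.

### 2.3. Results

We measure the error of the chi-square approximation by
$$\rho_n=\sup_\Gamma\Big|\mathbb P\big((2\Delta_n(w))_{w\in\mathcal W}\in\Gamma\big)-\mathbb P(\chi\in\Gamma)\Big|,$$
where $\Gamma$ ranges over the convex Borel subsets of $[0,\infty)^{\mathcal W}$ that are stable under decreasing coordinates. In particular,
$$\sup_{\delta>0}|\mathbb P(O_n^C(\delta))-\alpha(\delta)|\le\rho_n.$$
When all words of $\mathcal S$ occur, the condition that no context is profitable is also described by such a set $\Gamma$.

For a non-negative sequence $r=(r_n)$, put
$$[r]_j=\max_{2^j\le n<2^{j+1}}r_n,\qquad \mathcal E(r)=\sum_{j\ge0}[r]_j^2 .$$

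**Theorem 2.1.** *For every $\kappa$-non-null stationary process,*
$$\mathcal E(\rho)\le C(|A|,d,\kappa).$$
*More generally, take any stationary process, and any $\eta>0$ not exceeding the non-zero probabilities $p(a|w)$, $w\in\mathcal W$. There is a sequence $r$ with $\mathcal E(r)\le C(|A|,d,\eta)$ such that*
$$\rho_n\le r_n+\mathbb P\Big(\min_{s\in\mathcal S}N_n(s)<\eta n\Big).$$

The last term covers samples in which a relevant word has hardly been seen. The next theorem shows that square-summability is the exact constraint.

**Theorem 2.2.** *Let $\mathcal E(r)<\infty$ and $d=2$. There is a binary, $\frac1{16}$-non-null, stationary ergodic process such that, for every $\delta>0$ and all large $n$,*
$$\mathbb P(O_n^C(\delta))\ge\mathbb P(O_n^{PML}(\delta))\ge\alpha(\delta)+r_n .$$

Thus the exponent $2$ cannot be lowered. Taking $r$ supported on a sparse set also shows that no rate of convergence holds along all sample sizes.

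When the threshold grows, the relevant quantity is the relative error. Its behaviour changes at $\log\log n$, which is also the order of the smallest strongly consistent penalties for Markov order estimation [21].

**Theorem 2.3.** *Let $\delta_n=c\log\log n$ with $c>0$, and let*
$$L(m)=\frac1{\log m}\sum_{n=3}^m\frac1n\left|\frac{\mathbb P(O_n^C(\delta_n))}{\alpha(\delta_n)}-1\right|.$$

1. *If $c<1$, then $L(m)\to0$, uniformly over $\kappa$-non-null stationary processes.*
2. *If $c>1$ and $d=2$, there is a binary, $\frac1{16}$-non-null, stationary ergodic process with $\liminf L(m)>0$.*

Finally, we record the scalar case of Theorem A.4, which does not involve trees.

**Theorem 2.4.** *Let $S_n$ be a real martingale with $S_0=0$, increments bounded by $1$, and a stationary sequence of conditional variances. Let $\langle S\rangle_n$ be the sum of the first $n$ of these variances. For every $\eta>0$ there is a sequence $r$ with $\mathcal E(r)\le C(\eta)$ such that*
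$$\sup_x\Big|\mathbb P\big(S_n\le x\sqrt{\langle S\rangle_n}\big)-\Phi(x)\Big|\le r_n+\mathbb P(\langle S\rangle_n<\eta n),$$
*where $\Phi$ is the standard normal distribution function.*

## 3. Proofs

This section uses the notation and results of the appendices, which are independent of it and are best read first. "With high probability" (w.h.p.) means outside an event of probability $O(n^{-2})$. By Azuma's inequality, a martingale with $n$ bounded increments is $O(n^{7/12})$ w.h.p.

### 3.1. Proof of Theorem 2.1

Discard the words whose transition law is a point mass, since $\Delta_n(w)=\chi_w=0$ for them. We may assume $\nu:=\sum_w\nu(w)\ge1$.

For each context, choose a vector-valued function $\varphi$ on $A$ whose coordinates, together with the constant $1$, form an orthonormal basis of $L^2$ of its transition law. Write $\varphi_s$ for the function attached to the context of $s\in\mathcal S$. Then
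$$Y_t=\big(\mathbf 1\{X_{t-d}^{t-1}=s\}\,\varphi_s(X_t)\big)_{s\in\mathcal S}$$
is a martingale difference with $|Y_t|^2\le1/\eta$. Its conditional covariance is block diagonal, with blocks $\mathbf 1\{X_{t-d}^{t-1}=s\}I$. Identify such block-scalar matrices with vectors in $\mathbb R^{\mathcal S}$, so that $V_n=(N_n(s)/n)_s$.

For $v\in(0,\infty)^{\mathcal S}$ and $y=(y_s)$, let $v_w$ and $y_w$ be the sums over all $s$ with suffix $w$. Let $w_1,\dots,w_k$ be the children of $w\in\mathcal W$ of positive probability, and put $v_{<i}=\sum_{l<i}v_{w_l}$ and $y_{<i}=\sum_{l<i}y_{w_l}$. Let $R_w(v)y\in\mathbb R^{\nu(w)}$ consist of the Helmert contrasts
$$\Big(\frac1{v_{w_i}}+\frac1{v_{<i}}\Big)^{-1/2}\Big(\frac{y_{w_i}}{v_{w_i}}-\frac{y_{<i}}{v_{<i}}\Big),\qquad 2\le i\le k.$$
If $y$ has covariance $v$, all these contrasts are uncorrelated and have unit variance. So $R=(R_w)_w$ is smooth and satisfies $R(v)vR(v)^{\top}=I$. Choose $\psi$ equal to $1$ on $[\eta,1]^{\mathcal S}$ and supported in $[\eta/2,2]^{\mathcal S}$, and cut $R$ off smoothly outside this support.

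On $\{\psi(V_n)>0\}$, the component $Z_{n,w}$ of $Z_n$ satisfies
$$|Z_{n,w}|^2=\sum_bN_n(bw)\sum_{a:\,p(a|w)>0}\frac{(\hat p_n(a|bw)-\hat p_n(a|w))^2}{p(a|w)}.$$
On this event, w.h.p., all these empirical probabilities are within $Cn^{-5/12}$ of $p(a|w)$. Taylor's formula then gives $|2\Delta_n(w)-|Z_{n,w}|^2|\le Cn^{-1/4}$, hence
$$\big|\sqrt{2\Delta_n(w)}-|Z_{n,w}|\big|\le Cn^{-1/8}.\tag{3.1}$$

For $\Gamma$ as in the definition of $\rho_n$, the set $B=\{z:(|z_w|^2)_w\in\Gamma\}$ is convex, and $\gamma(B)=\mathbb P(\chi\in\Gamma)$. By (3.1), some vector $z$ within $\varepsilon=Cn^{-1/8}$ of $Z_n$ has $|z_w|^2=2\Delta_n(w)$ for all $w$. Together with (A.1), this yields
$$\big|\mathbb P(2\Delta_n\in\Gamma)-\gamma(B)\big|\le\max_\pm|\mathcal D_n(B^{\pm\varepsilon})|+Cn^{-1/8}+\mathbb P\Big(\min_sN_n(s)<\eta n\Big).\tag{3.2}$$
Theorem A.4(i) gives the general assertion with $r_n=b_n+Cn^{-1/8}$. The constants are uniform because, for given $|A|$ and $d$, only finitely many pairs $(\psi,R)$ arise.

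If the process is $\kappa$-non-null, each $N_n(s)$ stochastically dominates a binomial variable with parameters $\lfloor n/d\rfloor$ and $\kappa^d$. For $\eta=\kappa^d/(4d)$, the last term of (3.2) is then at most $Ce^{-n/C}$. ∎

### 3.2. A family of binary processes

Both counterexamples use the following construction. Let $(\omega_t)$ be fair bits and $(\upsilon_t)$ uniform variables on $[0,1]$, all independent, generating the filtration $(\mathcal F_t)$. Let $g_t\in[1/4,1]$ be a fixed function of $(\omega_t,\omega_{t-1},\dots)$, with $\mathbb Eg_0<1$.

To obtain $X$ from $\omega$, keep a maximal run of ones beginning at time $t$ if $\upsilon_t\le g_{t-2}$, and replace it by zeros otherwise. As a factor of an i.i.d. sequence, $X$ is stationary and ergodic. It satisfies
$$\mathbb P(X_t=1|\mathcal F_{t-1})=\tfrac12X_{t-1}+\tfrac12(1-\omega_{t-1})g_{t-2}.\tag{3.3}$$
This probability is at most $1/2$, with equality when $X_{t-1}=1$. Also $\mathbb P(X_{t-1}X_t=01|\mathcal F_{t-2})\ge1/16$, where $X_{t-1}X_t$ denotes the two-letter word. So $X$ is $\frac1{16}$-non-null. Since $p(1)=\mathbb Eg_0/2<1/2=p(1|1)$, the word $1$ is a context.

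The signs $\zeta_t=(2\omega_{t-2}-1)(2\omega_t-1)$ are fair, and $\zeta_t$ is independent of $\mathcal F_{t-1}$. We apply Appendix A with
$$Y_t=X_{t-1}\zeta_t,\qquad \xi_t=X_{t-1},\qquad nV_n=N_n:=N_n(1),$$
taking $\psi=1$ on $[1/9,1]$ and $R(v)=v^{-1/2}$ on the support of $\psi$. In Sections 3.2 and 3.3, $\theta=1/256$.

By (3.3), $X_t-\frac12X_{t-1}-\frac14g_{t-2}$ is a sum of two bounded martingale differences. Summing over intervals gives
$$e_n(\xi-g/2)=O(n^{-\theta}),\qquad N_n=\tfrac12\sum_{t=1}^ng_t+O(n^{7/12})\ge n/9\quad\text{w.h.p.}\tag{3.4}$$

If $X_{t-1}=1$, then $X_{t-2}=\omega_{t-2}$ and $X_t=\omega_t$. Thus $S_n=M_{11}-M_{01}$, where $M_s=\sum_{t=1}^n\mathbf 1\{X_{t-2}^{t-1}=s\}(2X_t-1)$. For $s\in\{01,11\}$, w.h.p. $M_s=O(n^{7/12})$ and $N_n(s)=N_n/2+O(n^{7/12})$. The expansion used for (3.1) therefore gives, w.h.p.,
$$2\Delta_n(1)=\frac{M_{11}^2}{N_n(11)}+\frac{M_{01}^2}{N_n(01)}-\frac{(M_{11}+M_{01})^2}{N_n}+O(n^{-1/4})=\frac{S_n^2}{N_n}+O(n^{-1/4}).\tag{3.5}$$

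Put $\alpha_1(\delta)=\mathbb P(G^2\ge2\delta)$, with $G$ standard normal. If $0$ were also a context, $X$ would be a Markov chain with positive transitions, and $e_n(\xi)=O(n^{-\theta})$. Theorem A.4(i) and (3.5) would then give
$$\sup_\delta|\mathbb P(\Delta_n(1)\ge\delta)-\alpha_1(\delta)|=O(n^{-\theta}).\tag{3.6}$$
Both examples will violate (3.6). For both, it follows that $\mathcal W=\{1\}$ and $\alpha=\alpha_1$.

### 3.3. Proof of Theorem 2.2

Choose a positive square-summable sequence $(r'_j)_{j\ge1}$ with $[r]_j=o(r'_j)$, and put $\epsilon_j=\sum_k2^{-\theta|j-k|/2}r'_k$. Then
$$\sum_j\epsilon_j^2<\infty,\qquad [r]_j=o(\epsilon_j),\qquad \epsilon_i\le2^{\theta|i-j|/2}\epsilon_j .$$
Throughout, $2^j\le n<2^{j+1}$. Note that $n^{-\theta}=o(\epsilon_j)$. Define
$$Q_i(t)=2^{-i}(\zeta_{t-2^i+1}+\dots+\zeta_t)^2-1,\qquad \Theta_t=\sum_{i\ge1}\epsilon_iQ_i(t),\qquad g_t=\tfrac12-\tfrac14\tanh\Theta_t .$$
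Thus, at every scale, the context is visited slightly less often after a large fluctuation.

Expanding in the orthonormal products $\zeta_k\zeta_l$, $k<l$, gives
$$0\le\mathbb E\,Q_i(0)Q_{i'}(0)\le2^{1-|i-i'|},\qquad \|Q_i(t)-Q_i(t')\|_2^2\le8|t-t'|2^{-i}.\tag{3.7}$$
So the series $\Theta_t$ converges in $L^2$. Lemma B.2 for $i\le j$, and (3.7) for $i>j$, give
$$e_n(Q_i)\le C2^{-\theta|i-j|},\qquad e_n(\Theta)\le C\epsilon_j.\tag{3.8}$$

**Step 1: linearization.** Let $c_1=\mathbb E\tanh'(\Theta_0)>0$ and $q(x)=\tanh x-c_1x$. We claim that $e_n(q(\Theta))=o(\epsilon_j)$. By (3.4), this implies
$$e_n(\xi+c_1\Theta/8)=o(\epsilon_j).\tag{3.9}$$

Fix $K\ge1$ and let $\mathcal G=\sigma(\zeta_k:k\le-n)$. For $1\le t\le n$ write
$$\Theta_t=F_t+T+\Xi_t,\qquad F_t=\sum_{i\le j-K}\epsilon_iQ_i(t),\qquad T=\mathbb E[\Theta_0|\mathcal G].$$
We have $\mathbb E[Q_i(0)|\mathcal G]=0$ for $i\le j$, and $\|Q_i(0)-\mathbb E[Q_i(0)|\mathcal G]\|_2^2\le4n2^{-i}$ for all $i$. Bonami's inequality [4] states that $\|\cdot\|_4\le3\|\cdot\|_2$ for polynomials of degree two in independent signs. With (3.7), we obtain
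$$\|\Xi_t\|_4\le C_K\epsilon_j,\qquad \|\Xi_t-\Xi_{t'}\|_2\le C_K\epsilon_j\sqrt{|t-t'|/n}.$$

Since $q'$ and $q''$ are bounded,
$$q(\Theta_t)=q(F_t+T)+q'(\Theta_t)\Xi_t+O(\Xi_t^2).$$
The last term contributes $O_K(\epsilon_j^2)$ to $e_n$.

For the first term, condition on $T$, which is independent of $(F_t)_{1\le t\le n}$. Add the summands of $F_t$ one at a time, in increasing order of $i$. The $i$th increment of $q$ is a stationary $2^i$-dependent sequence of $L^2$ norm at most $C\epsilon_i$. By Lemma B.2, the total contribution is at most
$$C\sum_{i\le j-K}\epsilon_i2^{-\theta(j-i)}\le C2^{-\theta K/2}\epsilon_j .$$

For the middle term, cut an interval $I\subset[1,n]$ into pieces of length $k=\lfloor\sqrt n\rfloor$ and a remainder. Freeze $\Xi$ on each piece. The average over $I$ then has $L^2$ norm at most
$$C_K\epsilon_j\Big(\Big\|\frac1k\sum_{t=1}^kq'(\Theta_t)\Big\|_4+\sqrt{k/n}+\min(1,k/|I|)\Big).$$
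The first summand tends to $0$ by the ergodic theorem, because $\mathbb Eq'(\Theta_0)=0$. The last, multiplied by $(|I|/n)^\theta$, is at most $(k/n)^\theta$. So the middle term contributes $o(\epsilon_j)$. Letting $n\to\infty$ and then $K\to\infty$ proves the claim.

**Step 2: reduction to the linear term.** By (3.8), (3.9) and Theorem A.4(i), $b_n^*=O(\epsilon_j)$. In particular $\sigma\to0$. Fix $\delta>0$, and set
$$x=\sqrt{2\delta},\qquad B=[-x-Cn^{-1/8},\,x+Cn^{-1/8}],\qquad \Lambda=\Lambda_n^{B^\sigma}.$$
By (3.5), Proposition A.1, (A.4) and (3.9),
$$\mathbb P(\Delta_n(1)>\delta)-\alpha_1(\delta)\ge-\Lambda(\xi)-o(\epsilon_j)=\frac{c_1}8\sum_i\epsilon_i\Lambda(Q_i)-o(\epsilon_j).\tag{3.10}$$

**Step 3: all scales contribute with the same sign.** Let $n\to\infty$ with $2^i/n\to\mu>0$, $t/n\to\tau\in(0,1)$ and $t'/n\to\tau'\in(0,\tau]$. Apply the invariance principle for stationary ergodic martingale differences [14] to $(Y_k,\zeta_k)$. The pair
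$$\Big(\frac{S_t}{\sqrt{p(1)t}},\ 2^{-i/2}\sum_{t'-2^i<k\le t'}\zeta_k\Big)$$
converges in law to a Gaussian pair $(G,W)$ with standard marginals and squared correlation $p(1)\min(\tau',\mu)^2/(\tau\mu)$.

Moreover $V_t\to p(1)$, and $\psi=1$ near $p(1)$. By the definition of $h$, the variable $H_t$ converges jointly with this pair to
$$H=\frac{f''(G)-Gf'(G)}{2p(1)\tau},\qquad f(z)=\mathbb P\big(|\sqrt\tau z+\sqrt{1-\tau}\,G'|\le x\big),$$
where $G'$ is standard normal. Gaussian integration by parts gives
$$\mathbb E[(G^2-1)H]=-\frac{\mathbb Ef''(G)}{p(1)\tau}=\frac{c_\delta}{p(1)},\qquad c_\delta=2x\Phi'(x)>0 .$$

Now $\mathbb E[W^2-1|G]$ equals $G^2-1$ times the squared correlation. The products $Q_i(t')H_t$ are bounded in $L^{4/3}$, by Lemma A.2 and Bonami's inequality. Hence
$$\mathbb E[Q_i(t')H_t]\to c_\delta\,\frac{\min(\tau',\mu)^2}{\tau\mu}.$$
Lemma A.2 also supplies an integrable bound in $\tau$, so
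$$\Lambda(Q_i)\to c_\delta\int_0^1\frac1{\tau^2\mu}\int_0^\tau\big[\min(\tau,\mu)^2-\min(\tau',\mu)^2\big]\,d\tau'\,d\tau .$$
This limit is non-negative, and equals $c_\delta/(3\mu)$ when $\mu\ge1$.

Consider any subsequence along which $2^j/n$ converges. By (A.4) and (3.8), $\epsilon_i|\Lambda(Q_i)|/\epsilon_j\le C2^{-\theta|i-j|/2}$. We may therefore apply Fatou's lemma in the index $i-j$ and keep only $i=j+1$, for which $\mu\in[1,2]$. This gives
$$\liminf_n\ \epsilon_j^{-1}\sum_i\epsilon_i\Lambda(Q_i)\ge c_\delta/12 .$$
By (3.10), $\mathbb P(\Delta_n(1)>\delta)-\alpha_1(\delta)$ is eventually at least a positive multiple of $\epsilon_j$. In particular (3.6) fails, so $\alpha=\alpha_1$.

Finally $g_t\le3/4$, so w.h.p. $\hat p_n(1)\le3/8+o(1)$, while $\hat p_n(1|1)=1/2+o(1)$ and $N_n\ge n/9$. The statistic $\Delta_n$ at the root is then of order $n$, and the root is profitable. So w.h.p. $\Delta_n(1)>\delta$ implies $O_n^{PML}(\delta)$. Since $r_n=o(\epsilon_j)$, the theorem follows. ∎

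### 3.4. Proof of Theorem 2.3

**Part 1.** Apply (3.2) and Theorem A.4(ii) to $B=\{z:\max_w|z_w|^2<2\delta_n\}$. Let $\beta<1/2$ and let $\theta$ be the corresponding exponent. In the $j$th octave we have $\alpha(\delta_n)\ge j^{-c+o(1)}$, and
$$|\mathbb P(O_n^C(\delta_n))-\alpha(\delta_n)|\le C\big([e^\theta(\xi)]_j\,j^{-\beta c}+[b]_j^2+[b]_{j-1}^2+2^{-j/32}\big).$$
Sum over $j\le J=\lfloor\log_2m\rfloor$, using the Cauchy–Schwarz inequality, Lemma B.1 and $\mathcal E(b)\le C$. This gives
$$L(m)\le J^{-1+o(1)}\big(J^{1/2+c(1-\beta)}+J^c\big),$$
uniformly in the process. For $c<1$ and $\beta$ close to $1/2$, the right side tends to $0$.

**Part 2.** We make visits to the context slow down whenever the statistic is large. Choose $a\in(0,1/3)$ with $c(1-3a)^2>1$, and put $\beta=a^2/4$. Let $Y'_t=\omega_{t-1}\zeta_t$, and call $t$ an *$l$-alarm* if
$$|Y'_{t-l+1}+\dots+Y'_t|\ge(1-3a)\sqrt{l\delta_l}.$$

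Revealing $\omega$ backwards in time shows that these sums form a martingale in $l$. Its increments are fair signs or predictable zeros, and $l/2+O(l^{7/12})$ of them are non-zero, outside probability $O(l^{-2})$. Take $q>1$ close to $1$. The exponential maximal inequality bounds the probability that $t$ is an $l$-alarm for some $q^i\le l<q^{i+1}$ by $Ci^{-1-a'}$, for some $a'>0$. Hence
$$\mathbb P(t\text{ is an }l\text{-alarm for some }l\ge l_0)\le C(\log l_0)^{-a'}.\tag{3.11}$$
Fix $l_0$ so that this probability, which is positive, is at most $1/8$. Call such times *alarms*. Put $g_t=1-\beta$ at alarms and $g_t=1$ elsewhere.

Fix a large integer $K$ and let $m\to\infty$. For $m/2\le n\le Km$ set
$$x'=\sqrt{2\delta_{Km}}+m^{-1/10},\qquad x=x'+m^{-1/10},$$
$$E_n=\{|S_n|\ge x\sqrt{N_n}\},\qquad E'_n=\{|S_n|\ge x'\sqrt{N_n}\}.$$
Then $\bar\alpha:=\mathbb P(|G|\ge x)=(\log m)^{-c+o(1)}$, and $\bar\alpha\sim\alpha_1(\delta_n)$ uniformly in this range. Call events *negligible* if their probability is $o(\bar\alpha)$, uniformly in $n$.

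*(a) Outside a negligible event, $E'_n$ implies that all times within any fixed distance of $n$ are alarms.*

By (3.4), w.h.p. $N_n\ge(1-2\beta)n/2$, so $E'_n$ gives $|S_n|\ge(1-a)\sqrt{n\delta_n}$. The martingale $\sum_{t=1}^n(\omega_{t-1}-X_{t-1})\zeta_t$ has at most $\beta n$ non-zero terms w.h.p. Its modulus therefore exceeds $a\sqrt{n\delta_n}$ with probability at most $2e^{-2\delta_n}+O(n^{-2})$. Otherwise $|\sum_{t=1}^nY'_t|\ge(1-2a)\sqrt{n\delta_n}$, and nearby times are $n$-alarms.

*(b) For some $\varepsilon>0$ independent of $K$, outside a negligible event, $E'_n$ implies $N_n\ge(1-\beta+\beta\varepsilon/3)n/2$.*

Let $n'=\lfloor\varepsilon n\rfloor$, and let $F\in\mathcal F_{n'}$ be the event that more than half of $1,\dots,n'$ are alarms. By (3.4), it suffices to show that $F\cap E'_n$ is negligible.

Apply Chebyshev's inequality to the alarms with $l\le\sqrt n$, whose indicators are $O(\sqrt n)$-dependent. Apply Markov's inequality and (3.11) to the others. This gives $\mathbb P(F)\le C_\varepsilon(\log n)^{-a'}$.

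The process $W_t^\lambda=\exp(\lambda S_t-\lambda^2N_t/2)$ is a supermartingale. On $E'_n\cap\{N_n\ge n/9\}$, round $\pm x'/\sqrt{N_n}$ towards zero to a point $\lambda$ of $n^{-1/2}\mathbb Z$, using the sign of $S_n$. Then $|\lambda|\le3x'/\sqrt n$ and $W_n^\lambda\ge e^{(x'^2-1)/2}$. There are $O(x')$ possible values of $\lambda$, and each satisfies
$$\mathbb E[W_n^\lambda\mathbf 1_F]\le\mathbb E[W_{n'}^\lambda\mathbf 1_F]\le\mathbb P(F)^{1/2}e^{\lambda^2n'/2}.$$
Therefore
$$\mathbb P(F\cap E'_n)\le C_\varepsilon\,x'e^{-(1-9\varepsilon)x'^2/2}(\log n)^{-a'/2}+O(n^{-2}).$$
This is negligible if $9\varepsilon c<a'/2$.

*(c) Counting time by visits.*

The non-zero increments of $S$ are independent fair signs. So $S_n=\Sigma_{N_n}$, where $\Sigma$ is a simple random walk. W.h.p. the $i$th visit falls in $[m,Km]$ for every $m\le i\le Km/9$. With the convention $0/0=0$, the classical Berry–Esseen theorem gives
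$$\sum_{n=m}^{Km}\mathbb E\Big[\frac{\xi_n}{N_n}\mathbf 1_{E_n}\Big]\ge\sum_{m\le i\le Km/9}\frac{\mathbb P(|\Sigma_i|\ge x\sqrt i)}i-o(\bar\alpha)=(1-o(1))\,\bar\alpha\log(K/9).\tag{3.12}$$

Fix $k\ge3$. For large $m$, the event $E_n\cap\{N_n\ge n/9\}$ is contained in $E'_{n-k}$. Iterating (3.3) and using (a),
$$\mathbb E[\xi_n\mathbf 1_{E'_{n-k}}]\le\Big(\frac{1-\beta}2+2^{2-k}\Big)\mathbb P(E'_{n-k})+o(\bar\alpha).$$
Combine this with (b) at time $n-k$, and take $k$ large. We obtain a constant $c_2<1$, independent of $K$, such that
$$\mathbb E\Big[\frac{\xi_n}{N_n}\mathbf 1_{E_n}\Big]\le\frac{c_2}n\,\mathbb P(E'_{n-k})+o(\bar\alpha/n).$$

By (3.5), $\mathbb P(E'_n)\le\mathbb P(\Delta_n(1)\ge\delta_n)+O(n^{-2})$. Shifting the summation index by $k$ costs $O(1/m)$. So (3.12) yields
$$\liminf_{m\to\infty}\sum_{m\le n<Km}\frac1n\,\frac{\mathbb P(\Delta_n(1)\ge\delta_n)}{\alpha_1(\delta_n)}\ge\frac{\log(K/9)}{c_2}.$$
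For large $K$ the right side exceeds $\log K$. Thus (3.6) fails, and $\mathcal W=\{1\}$. Summing over $m=K,K^2,\dots$ gives $\liminf L(m)>0$. ∎

## 4. Discussion

A stationary process can bias the pruning tests by adapting its rate of visits to a context to the fluctuations seen so far. Theorems 2.1 and 2.2 give the price of doing so. A bias $\varepsilon$ at one scale uses an amount of order $\varepsilon^2$ of the variance of the visit indicators, and all scales draw on the same finite total.

Theorem 2.3 has a similar reading. Reacting only to the rare fluctuations that cross the threshold costs roughly $\alpha(\delta_n)$ per octave. This is affordable at every scale once $c>1$.

We have kept the height $d$ fixed and have not optimized the constants. Growing heights, the boundary case $c=1$, and unbounded increments in Theorem 2.4 are not treated here.

## Appendix A: Normal approximation of self-normalized martingales

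Let $(Y_t)_{t\ge1}$ be uniformly bounded martingale differences in $\mathbb R^{\nu'}$. Suppose that their conditional covariances $\xi_t=\mathbb E[Y_tY_t^\top|\mathcal F_{t-1}]$ lie in a linear space $\mathcal L$ of symmetric matrices. Matrices carry the Frobenius inner product.

Fix smooth compactly supported maps $\psi:\mathcal L\to[0,1]$ and $R:\mathcal L\to\mathbb R^{\nu\times\nu'}$ such that every $v\in\operatorname{supp}\psi$ is positive definite and satisfies $R(v)vR(v)^\top=I$. Constants depend only on $\psi$, $R$, the bound on $Y$, and the exponents named in each statement. Put
$$S_t=\sum_{k=1}^tY_k,\qquad V_t=\frac1t\sum_{k=1}^t\xi_k,\qquad Z_t=\frac{R(V_t)S_t}{\sqrt t}.$$
By Azuma's inequality, $\|S_t-S_{t'}\|_q\le C_q\sqrt{|t-t'|}$ for every $q$.

Let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^\nu$. For convex Borel sets $B$ define
$$\mathcal D_n(B)=\mathbb E\big[\psi(V_n)(\mathbf 1_B(Z_n)-\gamma(B))\big],\qquad b_n=\sup_B|\mathcal D_n(B)|,\qquad b_n^*=\max_{n/2<t\le n}b_t .$$
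The sets $B^\varepsilon=\{\operatorname{dist}(\cdot,B)\le\varepsilon\}$ and $B^{-\varepsilon}=\{\operatorname{dist}(\cdot,B^c)>\varepsilon\}$ are convex. Convex sets have uniformly bounded Gaussian perimeter [1], so
$$\gamma(B^\varepsilon\setminus B^{-\varepsilon})\le C_\nu\,\varepsilon.\tag{A.1}$$

For a sequence $x=(x_t)$ of square-integrable vectors, write $\bar x_I$ for its average over an interval $I$, and $\bar x_t=\bar x_{[1,t]}$. For $0<\theta\le1/2$ define the seminorms
$$e_n^\theta(x)=\max_{I\subset[1,n]}\Big(\frac{|I|}n\Big)^\theta\|\bar x_I-\bar x_n\|_2,\qquad e_n=e_n^{1/256},$$
where the maximum is over intervals. They compare averages with one another, and never with their limit.

We now set up the interpolation. Fix $n\ge16$, smaller values being absorbed in the constants. Put
$$\sigma=\max\{n^{-1/32},\,(b_n^*)^2/(4c_0)\},$$
where $c_0\ge1$ depends only on $\nu$ and is chosen in the next proof. Given $B$, define
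$$u(s,z)=\mathbb P(z+\sqrt s\,G\in B),\qquad s(\tau)=1-\tau+\sigma^4,$$
$$U(\tau,y,v)=\psi(v)\big[u(s(\tau),R(v)y)-u(s(0),0)\big],\qquad h=\tfrac12\nabla_y^2U+\tau^{-1}\nabla_vU.$$
With $P_t=(t/n,S_t/\sqrt n,V_t)$, $H_t=h(P_t)$ and $t_0=\lceil\sqrt n\rceil$, let
$$\Lambda_n^B(x)=\frac1n\sum_{t=t_0}^{n-1}\mathbb E\langle x_{t+1}-\bar x_t,H_t\rangle .$$

For $k\ge1$, the entries of $s^{k/2}\nabla_z^ku$ are covariances between $\mathbf 1_B(z+\sqrt sG)$ and Hermite polynomials in $G$. Together with the heat equation, this gives
$$|\nabla_z^ku|\le Cs^{-k/2}\sqrt{u(1-u)},\qquad |\partial_\tau^i\nabla_{y,v}^kU|\le Cs^{-i-k/2}(1+|y|)^k,\tag{A.2}$$
the second bound holding for $k=0$ as well.

**Proposition A.1.** *With $\varepsilon_n=\frac14(b_n^*)^2+Cn^{-1/32}$, every convex Borel set $B$ satisfies*
$$\Lambda_n^{B^{-\sigma}}(\xi)-\varepsilon_n\le\mathcal D_n(B)\le\Lambda_n^{B^\sigma}(\xi)+\varepsilon_n .$$

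*Proof.* We have $U(P_n)=\psi(V_n)[u(\sigma^4,Z_n)-u(1+\sigma^4,0)]$, and $\mathbb P(|\sigma^2G|>\sigma)\le\nu\sigma^2$. Indicating the set by a subscript, (A.1) gives
$$\mathbb EU_{B^{-\sigma}}(P_n)-c_0\sigma\le\mathcal D_n(B)\le\mathbb EU_{B^\sigma}(P_n)+c_0\sigma$$
for a constant $c_0=c_0(\nu)\ge1$ valid for all $\sigma\in(0,1]$. It remains to show that $\mathbb EU(P_n)=\Lambda_n^B(\xi)+O(n^{-1/32})$, uniformly in $B$.

The heat equation and the identity $R(v)vR(v)^\top=I$ give $\partial_\tau U=-\frac12\langle v,\nabla_y^2U\rangle$. Moreover
$$P_{t+1}-P_t=\Big(\frac1n,\ \frac{Y_{t+1}}{\sqrt n},\ \frac{\xi_{t+1}-V_t}{t+1}\Big),$$
which is $O(n^{-1/2})$ for $t\ge t_0$. Since $s\ge n^{-1/8}$, all derivatives of $U$ of order at most three are $O(n^{3/8}(1+|y|)^3)$.

Expand $U(P_{t+1})$ to second order around $P_t$. The term $\langle\nabla_yU,Y_{t+1}\rangle$ has mean zero. Therefore
$$\mathbb E[U(P_{t+1})-U(P_t)]=\frac1n\mathbb E\langle\xi_{t+1}-V_t,H_t\rangle+O\big(n^{3/8}\,n^{-1/2}\,t^{-1}\big).$$
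The error contains the third-order remainder, the second-order terms other than the one in $y$ alone, and the replacement of $t+1$ by $t$. These errors sum to $O(n^{-1/8}\log n)$. Finally $|U|\le C(\tau+|y|)$ for $\tau\le1/2$, so $\mathbb E|U(P_{t_0})|\le Cn^{-1/4}$. ∎

Write $\ell_t=\min(t,n-t)/n$ for $t_0\le t<n$.

**Lemma A.2.** *Uniformly in $B$, we have $\|H_t\|_2\le C\ell_t^{-15/16}$.*

*Proof.* Put $\tau=t/n$ and $s=s(\tau)\ge\ell_t$. If $\tau\le1/2$, then $|\nabla_y^2U|\le C$ and $|\nabla_vU|\le C(\tau+|y|)$. So $\|H_t\|_2\le C\tau^{-1/2}$.

Let $\tau>1/2$ and $f(z)=u(s,\sqrt\tau z)$. By (A.2),
$$\|H_t\|_2\le Cs^{-1/2}+Cs^{-1}\big(\mathbb E[\psi(V_t)(f-f^2)(Z_t)]\big)^{1/2}.$$
Convolution preserves log-concavity [19], so $f$ and $f^2$ have convex superlevel sets. Integrating over levels, the expectation above is at most $2b_t+\mathbb E(f-f^2)(G)$.

With independent copies $G',G''$ of $G$,
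$$\mathbb E(f-f^2)(G)=\mathbb P\big(\sqrt\tau G+\sqrt sG'\in B,\ \sqrt\tau G+\sqrt sG''\notin B\big)\le C\sqrt s,$$
by conditioning on $G',G''$ and applying (A.1). Also $b_t\le b_n^*\le C\sqrt\sigma\le Cs^{1/8}$. Hence $\|H_t\|_2\le Cs^{-15/16}$. ∎

**Lemma A.3.** *Let $0<\lambda\le1/16$ and $0<a\le1$. If $\|H_t\|_2\le Ca\ell_t^{\lambda-1}$ for all $t$, then every square-integrable sequence $x$ satisfies*
$$|\Lambda_n^B(x)|\le C'a^{1-\lambda/4}\,e_n^{\lambda/16}(x).$$

*Proof.* Put $\theta=\lambda/16$. For $m=2^k$, the times with $m\le n\ell_t<2m$ form at most two intervals of at most $m$ elements each. Let $J$ be one of them, and let $\ell=m/n$.

Over the corresponding range of $\tau$, we have $\min(\tau,s)\ge\ell$ and $\max(\tau,s)\ge1/2$. By (A.2), the first derivatives of $h$ are bounded there by $C\ell^{-2}(1+|y|)^3$. For $t,t'\in J$ we also have $|V_t-V_{t'}|\le C|t-t'|/m$. Consequently
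$$\|H_t-H_{t'}\|_2\le C\ell^{-2}(|t-t'|/m)^{1/2}.$$
Take a geometric mean of this bound, with weight $\lambda/4$, and the bound given by the hypothesis. With $a_J=Ca^{1-\lambda/4}\ell^{\lambda/2-1}$, we get
$$\|H_t\|_2\le a_J,\qquad\|H_t-H_{t'}\|_2\le a_J(|t-t'|/m)^{2\theta}.\tag{A.3}$$

Split $x_{t+1}-\bar x_t=(x_{t+1}-\bar x_n)+(\bar x_n-\bar x_t)$. Since $t\ge m$, the second part contributes at most $m\,a_J\ell^{-\theta}e_n^\theta(x)$ to the sum over $J$.

For the first part, and for $0\le q\le k$, cut $J$ into consecutive pieces of length $m2^{-q}$, the last possibly shorter. Let $H^{(q)}$ equal, on each piece, the value of $H$ at its left end. Then
$$H=H^{(0)}+\sum_{q=1}^k\big(H^{(q)}-H^{(q-1)}\big).$$
The term of index $q$ is constant on each of at most $2^q$ pieces, and has norm at most $Ca_J2^{-2\theta q}$ by (A.3). On any such piece $I$,
$$\Big\|\sum_{t\in I}(x_{t+1}-\bar x_n)\Big\|_2\le n^\theta(m2^{-q})^{1-\theta}e_n^\theta(x).$$
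By the Cauchy–Schwarz inequality, the first part contributes at most $Cm\,a_J\ell^{-\theta}e_n^\theta(x)\sum_q2^{-\theta q}$.

After division by $n$, the contribution of $J$ is at most $Ca^{1-\lambda/4}\ell^{\lambda/2-\theta}e_n^\theta(x)$. Since $\lambda/2>\theta$, this is summable over the dyadic values of $\ell$. ∎

Lemmas A.2 and A.3, with $a=1$ and $\lambda=1/16$, give
$$|\Lambda_n^B(x)|\le Ce_n(x).\tag{A.4}$$

**Theorem A.4.**

*(i) For all $j$,*
$$[b]_j\le C\sum_{i=0}^j3^{i-j}\big([e(\xi)]_i+2^{-i/32}\big).$$
*If $(\xi_t)$ is stationary, then $\mathcal E(b)\le C$.*

*(ii) For every $\beta<1/2$ there is $\theta>0$ such that, whenever $B$ is convex and contains $\{|z|<x\}$ with $0\le x\le\log n$,*
$$|\mathcal D_n(B)|\le C\big(e_n^\theta(\xi)\,e^{-\beta x^2/2}+(b_n^*)^2+n^{-1/32}\big).$$

*Proof.* (i) Since $b_n^*\le1$, Proposition A.1 and (A.4) give $b_n\le\frac14b_n^*+C(e_n(\xi)+n^{-1/32})$. Hence
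$$[b]_j\le\tfrac13[b]_{j-1}+C\big([e(\xi)]_j+2^{-j/32}\big).$$
Iterating proves the first assertion. The second follows from Lemma B.1, because convolution with $(3^{-k})_{k\ge0}$ is bounded on $\ell^2$.

(ii) Fix a small $\varepsilon>0$. We may assume $\sigma^4\le\varepsilon$, since otherwise the bound is trivial. We may also assume $x\ge2$, by Proposition A.1 and (A.4). Both sets $B^{\pm\sigma}$ contain $\{|z|<x-1\}$. For either of them, a finite net of directions and Chernoff's bound give
$$1-u(s,z)\le C_\varepsilon\exp\big(x|z|+sx^2/2-(1-\varepsilon)x(x-1)\big).$$

By compactness there is a finite set $\mathcal N\subset\mathbb R^{\nu'}$ such that, for every $v\in\operatorname{supp}\psi$ and every $y$, some $w\in\mathcal N$ satisfies
$$\langle w,y\rangle\ge|v^{-1/2}y|\ge|R(v)y|,\qquad w^\top vw\le1+\varepsilon .$$
Put $\tau=t/n$. As the increments are bounded, each $w\in\mathcal N$ satisfies
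$$\mathbb E\exp\Big(\frac{x\langle w,S_t\rangle}{\sqrt n}-\frac{x^2\tau}2\,w^\top V_tw\Big)\le e^{C_\varepsilon x^3/\sqrt n}\le C_\varepsilon.$$
Since $\tau+s\le1+\varepsilon$, these three displays imply
$$\mathbb E\Big[\mathbf 1\{V_t\in\operatorname{supp}\psi\}\big(1-u(s,\sqrt\tau Z_t)\big)\Big]\le C_\varepsilon e^{-(1-5\varepsilon)x^2/2}.$$
The same bound holds for $1-u(s(0),0)$.

By (A.2), at the point $P_t$,
$$|h|\le C\ell_t^{-1}(1+|y|)\,\mathbf 1\{v\in\operatorname{supp}\psi\}\Big(\sqrt{1-u(s,R(v)y)}+\sqrt{1-u(s(0),0)}\Big).$$
Fix $\beta'\in(\beta,1/2)$. For $\varepsilon$ small enough, Hölder's inequality gives $\|H_t\|_2\le C\ell_t^{-1}e^{-\beta'x^2/2}$.

Take a geometric mean with Lemma A.2, giving that lemma the weight $16\lambda$. The hypothesis of Lemma A.3 then holds with $a=e^{-(1-16\lambda)\beta'x^2/2}$. For small $\lambda$ we have $a^{1-\lambda/4}\le e^{-\beta x^2/2}$, and Proposition A.1 concludes the proof. ∎

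Theorem 2.4 is part (i) with $\nu=\nu'=1$, $\psi=1$ on $[\eta,1]$, and $R(v)=v^{-1/2}$ on the support of $\psi$.

## Appendix B: Fluctuations of stationary averages

The first lemma is a variant of the $L^2$ square-function inequality of [16], with the same spectral proof.

**Lemma B.1.** *If $x$ is stationary and square-integrable, then $\mathcal E(e^\theta(x))\le C_\theta\|x_1\|_2^2$.*

*Proof.* By Herglotz's theorem there is a measure $F$ on $[-\pi,\pi]$, of mass $\|x_1\|_2^2$, such that for real coefficients $c_t$,
$$\Big\|\sum_tc_tx_t\Big\|_2^2=\int\Big|\sum_tc_te^{it\lambda}\Big|^2dF(\lambda).$$
The multiplier of $\bar x_I-\bar x_n$ has modulus at most
$$\min\Big(2,\ n|\lambda|,\ \frac{2\pi}{|I||\lambda|}\Big)\le2\pi\Big(\frac n{|I|}\Big)^\theta\min\Big(n|\lambda|,\frac1{n|\lambda|}\Big)^\theta .$$
Therefore
$$[e^\theta(x)]_j^2\le C\int\min\big(2^j|\lambda|,\ 2^{-j}|\lambda|^{-1}\big)^{2\theta}\,dF(\lambda).$$
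The integrand vanishes at $\lambda=0$. Elsewhere its sum over $j$ is bounded by two geometric series, uniformly in $\lambda$. ∎

**Lemma B.2.** *If $x$ is stationary and $k$-dependent, with $k\ge1$, then $e_n^\theta(x)\le C(k/n)^\theta\|x_1\|_2$.*

*Proof.* For every interval $I$,
$$\|\bar x_I-\mathbb Ex_1\|_2\le C\min(1,k/|I|)^{1/2}\|x_1\|_2\le C(k/|I|)^\theta\|x_1\|_2 .$$
Apply this to $I$ and to $[1,n]$. ∎
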